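# On the Almost Sure Uniform Convergence of Local Time on the Whole Line: Necessary and Sufficient Conditions for Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the local time density estimator of a positive recurrent diffusion on the real line, with continuous coefficients and positive diffusion coefficient. The error is measured in a weighted supremum norm over the whole line. For every bounded weight, and every norming function $c$ that is suitably regular and has $c(t)/\sqrt t\uparrow\infty$, we determine the almost sure upper limit of $t/c(t)$ times the error. It is infinite if an explicit series diverges, and it equals an explicit constant in $[0,\infty]$ if the series converges. This gives necessary and sufficient conditions for strong uniform consistency, for polynomial rates, and for the law of the iterated logarithm, with the exact constant. No moment or mixing condition is imposed. We also give applications to kernel estimators.

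*Mathematics Subject Classification:* 60J55, 60J60, 60F15, 62G07.
*Keywords and Phrases:* Ergodic diffusions, local time, law of the iterated logarithm, density estimation.

## 1 Introduction

Let $X$ be a positive recurrent solution of the stochastic differential equation (1) below, with continuous coefficients $b$ and $\sigma>0$, invariant law $\mu(dx)=\pi(x)\,dx$ and local time $L_t(x)$. Its empirical measure has the density $\pi_t=2L_t/(t\sigma^2)$. Van Zanten (1999, theorem 5.1) proved that $2L_t/t\to\sigma^2\pi$ and $\pi_t\to\pi$ in probability, uniformly on compact intervals. He assumed that $X$ is stationary, that the derivative of the scale function tends to infinity, and that $x$, $b$ and $\sigma$ are in $L^2(\mu)$. We ask when the convergence is almost sure and uniform on the whole line, and how fast it is.

For a bounded weight $w\ge0$ that is not identically zero, put

$$\Delta_t(w)=\sup_{x\in\mathbb R}w(x)\left|\frac{\pi_t(x)}{\pi(x)}-1\right|.$$

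The weights $\sigma^2\pi$ and $\pi$ give the two errors above. Our main result, theorem 5.1, gives the almost sure value of $\limsup t\Delta_t(w)/c(t)$ for every norming function $c$ that is admissible in the sense of section 2. To state two special cases, let $S$ be the scale function and let $w_k$ be the supremum of $w$ on $\{2^{k-1}<|S|\le2^k\}$.

* We have $\Delta_t(w)\to0$ almost surely if and only if $\sum w_k<\infty$. Otherwise $\limsup\Delta_t(w)=\infty$ (corollary 5.2).
* The upper limit of $\sqrt{t/(2\log\log t)}\,\Delta_t(w)$ equals the supremum over $x$ of the pointwise asymptotic standard deviation (possibly infinite) if $\sum2^kw_k^2/\log(k+2)<\infty$. Otherwise it is infinite (corollary 5.4).

In particular, the hypotheses of Van Zanten (1999) already imply that $2L_t/t$ converges almost surely, uniformly on $\mathbb R$ (corollary 5.5).

Several extensions of the 1999 theorem are known. Van Zanten (2000) obtained almost sure convergence on compacts under conditions on the coefficients. Van Zanten (2003) treated local time and uniform laws of large numbers for general diffusions with finite speed measure. Convergence on compacts, the bound $\sup_x\pi_t(x)/\pi(x)=O_{\rm P}(1)$ and the resulting consistency in probability belong to that line of work, and we claim no novelty for them. Bosq (1997) gave sufficient conditions for a uniform almost sure rate slightly slower than $\sqrt{\log t/t}$ for kernel estimators in continuous time. Aeckerle-Willems and Strauch (2018) proved sup-norm moment and tail bounds under conditions on the coefficients.

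The closest result is that of Van der Vaart and Van Zanten (2005), who characterized the weak convergence of $\sqrt t(\pi_t-\pi)$ in $\ell^\infty(\mathbb R)$. To our knowledge, no characterization of the almost sure behaviour was known. It is governed by different conditions. For a natural weight, the Ornstein–Uhlenbeck process satisfies the uniform central limit theorem but not the law of the iterated logarithm (example 5.7).

We cut the path into independent cycles and describe each cycle by the Ray–Knight theorem. This device is classical; see for instance Csáki and Földes (1987) on ratios of Brownian local times. For independent variables in a Banach space, Ledoux and Talagrand (1988) and Einmahl and Li (2008) reduced the law of the iterated logarithm to a moment condition, a condition on weak variances, and boundedness in probability of the normalized sums. We use the inequality of Einmahl and Li, and the proof of proposition 4.3 follows their scheme. The new steps are the evaluation of the moment condition for local time, the proof that it makes a separate condition in probability unnecessary, and a truncation in space that makes the constant explicit.

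Section 2 contains the setup. Section 3 studies a single cycle, and section 4 proves a limit theorem for Brownian local time. The main theorem and its consequences are in section 5. Section 6 treats other density estimators.

## 2 Setup and preliminaries

Let $X$ be a weak solution, with an arbitrary initial law, of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$

where $b$ and $\sigma>0$ are continuous. Put $s(x)=\exp(-2\int_0^xb/\sigma^2)$. Our only further assumption is positive recurrence:

$$\int_{-\infty}^0s=\int_0^\infty s=\infty,\qquad D=\int_{\mathbb R}\frac{dx}{\sigma^2(x)s(x)}<\infty.\tag{2}$$

We normalize the scale function as $S(x)=D\int_0^xs$. Then $\pi=1/(\sigma^2S')$ and $(\sigma^2\pi)'=2b\pi$. Local time is normalized by $\int_0^tf(X_u)\sigma^2(X_u)\,du=2\int fL_t\,dx$. Thus $\ell_t=t\pi_t/\pi$ is the density of the occupation measure with respect to $\mu$.

By the Dambis–Dubins–Schwarz theorem, $S(X_t)=B_{r(t)}$, where $B$ is a Brownian motion and $r(t)=\int_0^t(S'\sigma)^2(X_u)\,du$ increases continuously to infinity. Let $\lambda_r(y)$ be the jointly continuous occupation density of $B$. Put $\nu=\mu\circ S^{-1}$ and $A_r=\int\lambda_r\,d\nu$. The occupation formula gives $\ell_t(x)=\lambda_{r(t)}(S(x))$ and $A_{r(t)}=t$. Writing $v=w\circ S^{-1}$ and $\|\cdot\|$ for the supremum norm on $\mathbb R$, we get

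$$t\Delta_t(w)=\|v(\lambda_r-A_r)\|\quad\text{at }r=r(t).\tag{3}$$

The definitions below, and all of sections 3 and 4, apply to **any** probability measure $\nu$ on $\mathbb R$ and **any** bounded $v\ge0$ that is not identically zero.

**Norming functions.** A continuous function $c$ on $[0,\infty)$, with $c(0)=0$ and positive elsewhere, is called *admissible* if

* $c(t)/\sqrt t$ is nondecreasing and tends to infinity;
* $c(t)/t$ is monotone;
* $c(t)/t^2$ is nonincreasing.

A function with these properties for large $t$ only is made admissible by redefining it to be linear on an initial interval. Put

$$\psi=c^{-1},\qquad c_n=c(2^n),\qquad g_n=2^{-n/2}c_n\uparrow\infty .$$

Since $\psi(r)/r^2$ is nonincreasing,

$$\psi(\theta r)\le\max(1,\theta^2)\psi(r)\quad(\theta\ge0),\qquad\text{and }\sqrt\psi\text{ is subadditive.}\tag{4}$$

**The series.** Let $Q_0=[-1,1]$ and $Q_k=\{y:2^{k-1}<|y|\le2^k\}$ for $k\ge1$. Put

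$$w_k=\sup_{Q_k}v,\qquad m_k=\nu(Q_k),\qquad q_k=w_k+m_k.$$

The condition that decides everything is

$$\sum_{k\ge0}2^{-k}\psi(2^kq_k)<\infty.\tag{5}$$

**The constant.** Throughout, $n$ is so large that $\nu[-2^n,2^n]\ge1/2$. Let $\nu_n$ be $\nu$ conditioned on $[-2^n,2^n]$, and let $G_n$ and $G$ be the distribution functions of $\nu_n$ and $\nu$. Define

$$\gamma_n^2=4\sup_{|y|\le2^n}v(y)^2\int_{\mathbb R}\big(1_{\{z\ge y\}}-G_n(z)\big)^2dz.$$

Define $\gamma\in[0,\infty]$ in the same way, with $G$ in place of $G_n$ and the supremum over all $y$ with $v(y)>0$. Finally, let

$$\alpha=\inf\Big\{a>0:\ \sum_n\exp\Big(-\frac{a^2g_n^2}{2\gamma_n^2}\Big)<\infty\Big\}.\tag{6}$$

Terms with $\gamma_n=0$ are zero, and $\inf\emptyset=\infty$.

**Two inequalities.** Let $Y_1,\dots,Y_J$ be i.i.d. centered variables in a separable Banach space, with ${\rm E}\|Y_1\|^3<\infty$. Let $\Lambda$ be the supremum of ${\rm E}f(Y_1)^2$ over the dual unit ball. By Einmahl and Li (2008, theorem 4 in the arXiv version), for all $\delta,x>0$,

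$${\rm P}\Big(\max_{j\le J}\Big\|\sum_{i\le j}Y_i\Big\|\ge2{\rm E}\Big\|\sum_{i\le J}Y_i\Big\|+x\Big)\le\exp\Big(-\frac{x^2}{(2+\delta)J\Lambda}\Big)+C_\delta\frac{J\,{\rm E}\|Y_1\|^3}{x^3}.\tag{7}$$

For real variables with variance $\Lambda>0$, the nonuniform Berry–Esseen bound (Petrov (1995), chapter 5) gives

$$\Big|{\rm P}\Big(\sum_{i\le J}Y_i>x\Big)-\bar\Phi\big(x/\sqrt{J\Lambda}\big)\Big|\le C\frac{J\,{\rm E}|Y_1|^3}{x^3},\tag{8}$$

where $\bar\Phi$ is the standard normal tail. From now on, $C$ denotes constants that do not depend on the indices $i,j,k,n$.

## 3 The local time of one cycle

Let $\tau_j=\inf\{r:\lambda_r(0)>j\}$ for $j\ge0$. For $j\ge1$ put

$$\xi_j=\lambda_{\tau_j}-\lambda_{\tau_{j-1}},\qquad T_j=\int\xi_j\,d\nu,\qquad V_j=v\,(\xi_j-T_j).$$

The $\xi_j$ are i.i.d. continuous functions with compact support. We drop the index for a generic cycle.

By the second Ray–Knight theorem (Revuz and Yor (1999), chapter XI), $(\xi(y))_{y\ge0}$ and $(\xi(-y))_{y\ge0}$ are independent squared Bessel processes of dimension $0$, started at $1$. Such a process is a martingale and is absorbed at $0$. Started at $z$, its value at time $y$ is the sum of a Poisson number, with mean $z/(2y)$, of independent exponential variables with mean $2y$. In particular that value has variance $4zy$. It follows that ${\rm E}\,\xi(y)={\rm E}\,T=1$, that ${\rm E}\,\xi(y)^4\le C(1+|y|)^3$, and that

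$${\rm Cov}(\xi(y),\xi(y'))=4\int\varphi_y\varphi_{y'}\,dz,\qquad\varphi_y(z)=1_{\{z\ge0\}}-1_{\{z\ge y\}}.\tag{9}$$

Define

$$M_k=\sup_{Q_k}\xi,\qquad N_k=1_{\{M_k>0\}}\max(1,2^{-k}M_k),\qquad U=\sum_kq_kM_k.$$

Note that $M_k\le2^kN_k$ and $\|v\xi\|+T\le U$.

**Lemma 3.1.** *We have ${\rm P}(M_k>0)\le C2^{-k}$, and ${\rm E}N_k^p\le C2^{-k}$ for $0<p\le4$.*

*Proof.* For $k\ge1$, absorption gives ${\rm P}(M_k>0)\le2{\rm P}(\xi(2^{k-1})>0)\le2^{1-k}$. Doob's inequality gives ${\rm E}M_k^4\le C2^{3k}$. Hence ${\rm E}N_k^4\le C2^{-k}$. Since $N_k\in\{0\}\cup[1,\infty)$, we have $N_k^p\le N_k^4$. □

**Lemma 3.2.** *The following are equivalent: (i) condition (5); (ii) ${\rm E}\,\psi(U)<\infty$; (iii) ${\rm E}\,\psi(\|V\|)<\infty$.*

*Proof.* Assume (i) and put $a_k^2=2^{-k}\psi(2^kq_k)$. By (4), $\sqrt{\psi(U)}\le\sum_k2^{k/2}a_kN_k$. For $j\le k$, Hölder's inequality and lemma 3.1 give

$${\rm E}N_jN_k\le({\rm E}N_j^4)^{1/4}({\rm E}N_k^{4/3})^{3/4}\le C2^{-j/4-3k/4}.$$

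Therefore

$${\rm E}\,\psi(U)\le C\sum_{j\le k}2^{-(k-j)/4}a_ja_k\le C\sum_ka_k^2<\infty,$$

which is (ii). Since $\|V\|\le CU$, (ii) implies (iii).

Assume (iii), and pick $y_0$ with $v(y_0)>0$. Then $T\le\xi(y_0)+\|V\|/v(y_0)$ and $\|v\xi\|\le\|V\|+\|v\|T$. Since $\psi(r)\le C(1+r^2)$, it follows from (4) that

$${\rm E}\,\psi(\|v\xi\|+T)<\infty.\tag{10}$$

For $k\ge1$, let $E_k$ be the event that $\xi\ge2^k$ on $[2^{k-1},2^k]$ and $\xi(2^{k+1})=0$. These events are disjoint, by absorption. We bound ${\rm P}(E_k)$ from below in three steps.

First, keeping only the case of one exponential summand,

$${\rm P}\big(16\cdot2^k\le\xi(2^{k-1})\le17\cdot2^k\big)\ge2^{-k}e^{-1}(e^{-16}-e^{-17}).$$

Second, suppose $\xi(2^{k-1})=z$ lies in this range. By the maximal inequality, $\xi$ leaves $[z/2,3z/2]$ during $[2^{k-1},2^k]$ with probability at most $8\cdot2^k/z\le1/2$. Third, if it does not leave, then $\xi(2^k)\le26\cdot2^k$, and $\xi(2^{k+1})=0$ has conditional probability at least $e^{-13}$. So ${\rm P}(E_k)\ge2^{-k}/C$.

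Define $q_k^+$ and $q_k^-$ like $q_k$, using the positive and the negative half of $Q_k$. On $E_k$ we have $\|v\xi\|+T\ge2^kq_k^+$. Thus (10) gives $\sum2^{-k}\psi(2^kq_k^+)<\infty$. The same argument applies to $q_k^-$. Since $q_k\le q_k^++q_k^-$, (i) follows from (4). □

For the next lemma put

$$d_k=2^kq_k/c_k,\qquad\bar q_n=\sup_{k>n}w_k+\sum_{k>n}m_k.$$

**Lemma 3.3.** *Suppose that (5) holds. Then*

*(a) $\sum d_k^2<\infty$, and $\sum_{k\le n}2^kq_k^2=\sum_{k\le n}d_k^2g_k^2=o(g_n^2)$;*

*(b) $2^n\bar q_n=o(c_n)$;*

*(c) $\sum_n2^n\,{\rm E}\big[\min(1,U/c_n)^3\big]<\infty$.*

*Proof.* (a) By (4), $2^{-k}\psi(d_kc_k)\ge\min(1,d_k^2)$. So $\sum d_k^2<\infty$. The second claim follows by dominated convergence, because $g_n\uparrow\infty$.

(b) This is clear if $c(t)/t\to\infty$, because $\bar q_n$ is bounded. Otherwise $c(t)/t$ is either nonincreasing, or nondecreasing and bounded. In both cases $\psi(r)/r\le C\psi(r')/r'$ for $1\le r\le r'$.

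Fix $\varepsilon\in(0,1)$ and let $n$ be so large that $\varepsilon c_n\ge1$. If $2^kq_k\ge\varepsilon c_n$, then by (4),

$$\frac{\psi(2^kq_k)}{2^kq_k}\ge\frac{\psi(\varepsilon c_n)}{C\varepsilon c_n}\ge\frac{\varepsilon2^n}{Cc_n}.$$

For all other $k$ we have $q_k\le\varepsilon c_n2^{-k}$. Summing over $k>n$ gives

$$\frac{2^n}{c_n}\sum_{k>n}q_k\le\varepsilon+\frac C\varepsilon\sum_{k>n}2^{-k}\psi(2^kq_k).$$

Let $n\to\infty$ and then $\varepsilon\to0$.

(c) Put $t=\psi(U)$, and consider the series before taking expectations. The terms with $2^n\le t$ add up to at most $2t$. If $2^n>t$, then $U/c_n\le(t/2^n)^{1/2}$, so the remaining terms add up to at most $Ct$. Now use lemma 3.2. □

## 4 A strong limit theorem for Brownian local time

Among $2^n$ cycles, only a bounded number on average go beyond level $2^n$. We therefore truncate at that level and put

$$V_j^n=v\,1_{[-2^n,2^n]}\Big(\xi_j-\int\xi_j\,d\nu_n\Big),\qquad R_j=\sum_{i\le j}V_i,\qquad R_j^n=\sum_{i\le j}V_i^n.$$

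For fixed $n$, the $V_j^n$ are i.i.d. and centered. They take values in a separable Banach space, namely the closure in $\ell^\infty(\mathbb R)$ of $\{v1_{[-2^n,2^n]}f:f\in C[-2^n,2^n]\}$.

By (9), $\sup_y{\rm Var}\,V^n(y)=\gamma_n^2$. This is also the quantity $\Lambda$ in (7). Indeed, if $f$ is in the dual unit ball and ${\rm E}\,\zeta^2\le1$, then ${\rm E}[\zeta f(V^n)]\le\|{\rm E}[\zeta V^n]\|\le\gamma_n$.

**Lemma 4.1.** *Under (5), $\max_{j\le2^{n+1}}\|R_j-R_j^n\|=o(c_n)$ almost surely.*

*Proof.* Let $U^{>n}=\sum_{k>n}q_kM_k$. For $|y|>2^n$ we have $|V(y)|\le U^{>n}+\bar q_nT$. For $|y|\le2^n$ we use the identity

$$\int\xi\,d\nu_n-T=\Big(\sum_{k>n}m_k\Big)\int\xi\,d\nu_n-\int_{|y|>2^n}\xi\,d\nu$$

and the bound $\int\xi\,d\nu_n\le2T$. Together these give

$$\|V-V^n\|\le C(U^{>n}+\bar q_nT).$$

By the strong law and lemma 3.3(b), $\bar q_n\sum_{i\le2^{n+1}}T_i=o(c_n)$ almost surely.

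For $i\le2^{n+1}$, let $Y_i=\min(1,U_i^{>n}/c_n)$. Let $\chi_i$ be the number of indices $i'\ne i$ with $Y_{i'}>0$. Hölder's inequality, applied to the nonzero terms, gives

$$\Big(\sum_iY_i\Big)^3\le\sum_i(1+\chi_i)^2Y_i^3.$$

The variable $\chi_i$ is binomial and independent of $Y_i$. Its mean is bounded, because ${\rm P}(Y_i>0)\le C2^{-n}$ by lemma 3.1. Hence

$${\rm E}\Big(\sum_iY_i\Big)^3\le C2^n\,{\rm E}\big[\min(1,U/c_n)^3\big].$$

The right side is summable in $n$ by lemma 3.3(c). So $\sum_iY_i\to0$ almost surely, which means that $\sum_{i\le2^{n+1}}U_i^{>n}=o(c_n)$. □

**Lemma 4.2.** *Under (5), the numbers $\rho_n=2^nc_n^{-3}\,{\rm E}\|V^n\|^3$ are summable, and*

$${\rm E}\|R_j^n\|^2\le Cj\sum_{k\le n}d_k^2g_k^2.\tag{11}$$

*In particular, $\max_{j\le2^{n+1}}{\rm E}\|R_j^n\|=o(c_n)$ and $\gamma_n^2\le C\sum_{k\le n}d_k^2g_k^2$.*

*Proof.* We have $\|V^n\|\le C\sum_{k\le n}d_kc_kN_k$, and $c_k/c_n\le2^{-(n-k)/2}$ for $k\le n$. Minkowski's inequality and lemma 3.1 give

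$$\rho_n^{1/3}\le C\sum_{k\le n}2^{(n-k)/3}\frac{c_k}{c_n}d_k\le C\sum_{k\le n}2^{-(n-k)/6}d_k.$$

By Young's convolution inequality, $\sum\rho_n\le C\sum d_k^3<\infty$.

Next put $Z_j=\sum_{i\le j}(\xi_i-1)$, so that $R_j^n=v1_{[-2^n,2^n]}(Z_j-\int Z_j\,d\nu_n)$. On each half-line, $Z_j$ is a martingale in $|y|$ with variance $4j|y|$. By Doob's inequality,

$${\rm E}\sup_{|y|\le2^n}v(y)^2Z_j(y)^2\le\sum_{k\le n}w_k^2\,{\rm E}\sup_{Q_k}Z_j^2\le Cj\sum_{k\le n}2^kw_k^2.$$

By (9),

$${\rm E}\Big(\int Z_j\,d\nu_n\Big)^2\le Cj\sum_{k,l\le n}2^{-|k-l|/2}(2^{k/2}m_k)(2^{l/2}m_l)\le Cj\sum_{k\le n}2^km_k^2.$$

This proves (11). The last two claims follow from lemma 3.3(a) and from the case $j=1$, respectively. □

**Proposition 4.3.** *Under (5), $\limsup_{j\to\infty}\|R_j\|/c(j)=\alpha$ almost surely.*

*Proof. Upper bound.* Suppose $\alpha<\infty$. Fix $a>\alpha$ and an integer $p\ge1$, and put $\theta=2^{1/p}$. For $1\le l\le p$, apply (7) with $J=\lfloor\theta^l2^n\rfloor$ and $2+\delta=2\theta^2$. This gives

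$${\rm P}\Big(\max_{j\le J}\|R_j^n\|\ge2{\rm E}\|R_J^n\|+\theta a\sqrt Jg_n\Big)\le\exp\Big(-\frac{a^2g_n^2}{2\gamma_n^2}\Big)+C\rho_n.$$

The right side is summable in $n$. If $\theta^{l-1}2^n\le j\le\theta^l2^n$, then $c(j)\ge c_n$ and $c(j)\ge\sqrt{J/\theta}\,g_n$. The Borel–Cantelli lemma and lemmas 4.1 and 4.2 therefore show that the upper limit is at most $\theta^{3/2}a$. Let $p\to\infty$ and $a\downarrow\alpha$.

*Lower bound.* Suppose $\alpha>0$. Fix $0<a<\alpha$ and an integer $p\ge1$, and put $\kappa=1-2^{-p}$. For each $n\ge p$ with $\gamma_n>0$, choose $y_n$ with ${\rm Var}\,V^n(y_n)\ge\kappa\gamma_n^2$, and let

$$H_n=\sum_{2^{n-p}<i\le2^n}V_i^n(y_n).$$

Then ${\rm Var}\,H_n\ge\kappa^22^n\gamma_n^2$. Since $\kappa<1$, we have $\bar\Phi(\kappa x)\ge e^{-x^2/2}/C$ for all $x\ge0$. So (8) gives

$${\rm P}(H_n>\kappa^2ac_n)\ge\bar\Phi(\kappa ag_n/\gamma_n)-C\rho_n\ge\frac1C\exp\Big(-\frac{a^2g_n^2}{2\gamma_n^2}\Big)-C\rho_n.$$

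These probabilities have an infinite sum, and hence an infinite sum along some residue class modulo $p$. Along that class the $H_n$ are independent. By the second Borel–Cantelli lemma and lemma 4.1, almost surely

$$\|R_{2^n}\|+\|R_{2^{n-p}}\|\ge(\kappa^2a-o(1))\,c_n\quad\text{for infinitely many }n.$$

Since $c_{n-p}\le2^{-p/2}c_n$, the upper limit is at least $\kappa^2a/(1+2^{-p/2})$. Let $p\to\infty$ and $a\uparrow\alpha$. □

**Theorem 4.4.** *Let $\nu$ be a probability measure on $\mathbb R$, let $v\ge0$ be bounded and not identically zero, and let $c$ be admissible. Then almost surely*

$$\limsup_{r\to\infty}\frac{\|v(\lambda_r-A_r)\|}{c(A_r)}=\begin{cases}\alpha&\text{if (5) holds,}\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* By the strong law, $A_{\tau_j}/j\to1$. Since $c$ is increasing and $c(t)/t^2$ is nonincreasing, $c(A_r)/c(j)\to1$ uniformly for $r\in[\tau_{j-1},\tau_j]$. For such $r$,

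$$\|v(\lambda_r-A_r)-R_j\|\le\|v\lambda_{\tau_0}\|+\|v\|A_{\tau_0}+CU_j.\tag{12}$$

At $r=\tau_j$ the last term can be omitted.

Suppose (5) holds. By lemma 3.2, for every $\varepsilon>0$,

$$\sum_j{\rm P}(U_j>\varepsilon c(j))\le{\rm E}\,\psi(U/\varepsilon)<\infty.$$

So $U_j=o(c(j))$ almost surely, and the claim follows from (12) and proposition 4.3.

Suppose (5) fails. By lemma 3.2 and (4), ${\rm E}\,\psi(\|V\|/z)=\infty$ for every $z\ge1$. Hence $\sum_j{\rm P}(\|V_j\|>zc(j))=\infty$, and by independence $\limsup\|V_j\|/c(j)=\infty$ almost surely. Since $V_j=R_j-R_{j-1}$, also $\limsup\|R_j\|/c(j)=\infty$. Now use (12) at $r=\tau_j$. □

## 5 Convergence of local time

We return to the diffusion. In this section $X$ satisfies (1) and (2), and $w\ge0$ is bounded and not identically zero. The quantities $w_k,m_k,q_k,\gamma,\alpha$ are computed from $v=w\circ S^{-1}$ and $\nu=\mu\circ S^{-1}$. Boundedness is no real restriction: $\pi_t$ has compact support, so $\Delta_t(w)=\infty$ for all $t$ if $w$ is locally bounded but unbounded.

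**Theorem 5.1.** *For every admissible $c$ and every initial law, almost surely*

$$\limsup_{t\to\infty}\frac t{c(t)}\sup_{x\in\mathbb R}w(x)\left|\frac{\pi_t(x)}{\pi(x)}-1\right|=\begin{cases}\alpha&\text{if }\ \sum_k2^{-k}c^{-1}\big(2^k(w_k+m_k)\big)<\infty,\\[2pt] \infty&\text{otherwise,}\end{cases}$$

*where $\alpha$ is given by (6). If the series converges and $c(t)/t^{1/2+\varepsilon}$ is nondecreasing for some $\varepsilon>0$, then $\alpha=0$.*

*Proof.* The first statement follows from (3) and theorem 4.4. For the second, lemma 4.2 gives

$$\gamma_n^2/g_n^2\le C\sum_{k\le n}2^{-2\varepsilon(n-k)}d_k^2,$$

which is summable in $n$. Since $e^{-x}\le1/x$, the series in (6) converges for every $a>0$. □

**Corollary 5.2.** *(i) If $\sum w_k<\infty$, then $\Delta_t(w)\to0$ almost surely. Otherwise $\limsup\Delta_t(w)=\infty$ almost surely.*

*(ii) We have $\Delta_t(w)\to0$ in probability if and only if $w(x)\to0$ as $|x|\to\infty$.*

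*Proof.* For (i), take $c(t)=t$ and note that $\sum m_k=1$.

The condition in (ii) is necessary because $\pi_t$ has compact support. For sufficiency, (i) gives convergence on compacts, so it is enough to show that $\|\ell_t\|=O_{\rm P}(t)$. Let $j=\lceil2t\rceil$. With probability tending to one, $A_{\tau_j}>t$, and then

$$\|\ell_t\|\le\|\lambda_{\tau_0}\|+\Big\|\sum_{i\le j}\xi_i\Big\|.$$

By the maximal inequality for nonnegative martingales, the last norm exceeds $zj$ with probability at most $2/z$. □

**Corollary 5.3.** *Let $1<p<2$. If $\sum2^{k(p-1)}(w_k+m_k)^p<\infty$, then $t^{1-1/p}\Delta_t(w)\to0$ almost surely. Otherwise the upper limit is almost surely infinite.*

*Proof.* Take $c(t)=t^{1/p}$. □

**Corollary 5.4.** *Almost surely,*

$$\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\;\Delta_t(w)=\begin{cases}\gamma&\text{if }\ \displaystyle\sum_k\frac{2^kw_k^2}{\log(k+2)}<\infty,\\ \infty&\text{otherwise.}\end{cases}$$

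*Here, with $F$ the distribution function of $\mu$,*

$$\gamma^2=4\sup_{x:\,w(x)>0}w(x)^2\int_{\mathbb R}\big(1_{\{z\ge x\}}-F(z)\big)^2S'(z)\,dz\in(0,\infty].$$

*Proof.* Take $c(t)=\sqrt{2t\log\log t}$ for large $t$. Then $g_n^2\sim2\log n$, and $\psi(r)\asymp r^2/\log\log r$ for large $r$. We first check that (5) is equivalent to

$$\sum_k2^kq_k^2/\log(k+2)<\infty.\tag{13}$$

The indices with $2^kq_k\le2^{k/4}$ contribute a finite amount to both series. For the other large indices, $\log\log(2^kq_k)\asymp\log k$, because $q_k$ is bounded. This proves the equivalence.

By Fatou's lemma, $\liminf\gamma_n\ge\gamma$. If $\gamma=\infty$, then $\alpha=\infty$, and the upper limit is infinite whether or not (13) holds.

If $\gamma<\infty$, then

$$\int_{-\infty}^0G^2+\int_0^\infty(1-G)^2<\infty.\tag{14}$$

Since $G_n\le2G$ and $1-G_n\le2(1-G)$, dominated convergence gives $G_n-G\to0$ in $L^2(\mathbb R)$. By the triangle inequality, $\limsup\gamma_n\le\gamma$. So $\gamma_n\to\gamma$, and (6) gives $\alpha=\gamma$.

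Finally, $\nu(2^{k-1},2^k]\le1-G$ on $[2^{k-2},2^{k-1}]$, and a similar bound holds on the negative side. So (14) implies $\sum2^km_k^2<\infty$, and (13) reduces to the stated condition. □

The next result uses fewer moment conditions than theorem 5.1 of Van Zanten (1999).

**Corollary 5.5.** *If $\int|b|\,d\mu<\infty$ and $\int\sigma^2\,d\mu<\infty$, then*

$$\sup_{x\in\mathbb R}\big|\tfrac2tL_t(x)-\sigma^2(x)\pi(x)\big|\to0\quad\text{almost surely.}$$

*If also $\inf\sigma>0$, then $\|\pi_t-\pi\|\to0$ almost surely.*

*Proof.* Take $w=\sigma^2\pi=1/S'$. It is bounded, because $w'=2b\pi$ is integrable. Let $I$ be one of the two intervals that make up $S^{-1}(Q_k)$, $k\ge1$. Then

$$2^{k-1}\inf_Iw^2\le\int_Iw^2S'\,dx=\int_I\sigma^2\,d\mu.$$

Hence $\sup_Iw\le C2^{-k/2}+2\int_I|b|\,d\mu$, and so $\sum w_k<\infty$. Apply corollary 5.2(i). The second statement follows on dividing by $\sigma^2$. □

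**Example 5.6.** Let

$$\sigma^2(x)=1+x^2,\qquad b(x)=-\frac{x(1+x^2)}{(e+x^2)\log(e+x^2)}.$$

Both $b$ and $\sigma$ are Lipschitz, $s(x)=\log(e+x^2)$, and (2) holds. For $w=\sigma^2\pi=1/(Ds)$ we have $w_k\asymp1/k$. So $2L_t/t$ converges uniformly on $\mathbb R$ in probability, and yet $\limsup\|L_t\|/t=\infty$ almost surely. Here $\int|b|\,d\mu<\infty$, so the condition on $\sigma$ in corollary 5.5 cannot simply be dropped.

**Example 5.7.** Let $b(x)=-x$, $\sigma=1$ and $w=\sqrt\pi$, so that $\Delta_t(w)=\|(\pi_t-\pi)/\sqrt\pi\|$. For large $|x|$ we have $|S(x)|\asymp e^{x^2}/|x|$. This gives

$$2^kw_k^2\asymp k^{-1/2},\qquad m_k=O(2^{-k}),\qquad\gamma<\infty.$$

By corollary 2.7 of Van der Vaart and Van Zanten (2005), applied with the dominating measure $\sqrt\pi\,dx$, the process $\sqrt t(\pi_t-\pi)/\sqrt\pi$ converges weakly in $\ell^\infty(\mathbb R)$. By corollary 5.4, the law of the iterated logarithm nevertheless fails.

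Theorem 5.1 locates the true rate. For $c(t)=\sqrt t(\log t)^\beta$ with $\beta>0$, the series in (5) behaves like $\sum k^{-1/2-2\beta}$. Also $\alpha=0$, because $\gamma_n$ is bounded. So almost surely

$$\limsup_{t\to\infty}\frac{\sqrt t}{(\log t)^\beta}\left\|\frac{\pi_t-\pi}{\sqrt\pi}\right\|=\begin{cases}0&\text{if }\beta>1/4,\\ \infty&\text{if }\beta\le1/4.\end{cases}$$

**Remark 5.8.** The proof of theorem 5.1 uses the equation (1) only through the time change (3). The theorem therefore holds for every regular recurrent diffusion on an open interval with finite speed measure. In that setting $\pi_t/\pi$ is the density of the empirical measure with respect to $\mu$, and the scale function is normalized so that (3) holds.

## 6 Applications

We keep the assumptions (1) and (2).

### 6.1 Kernel estimators

Let $K$ be any probability density on $\mathbb R$. For $h>0$ put

$$\hat\pi_{t,h}(x)=\frac1{th}\int_0^tK\Big(\frac{X_u-x}h\Big)du,\qquad\pi^{(h)}(x)=\int K(z)\pi(x+hz)\,dz.$$

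The bandwidths $h_t>0$ below may depend on the data in an arbitrary way.

**Theorem 6.1.** *Suppose that $\pi$ is bounded and that $h_t\to0$ almost surely. Take $w=\pi$.*

*(i) We have $\sup_{h>0}\|\hat\pi_{t,h}-\pi^{(h)}\|=\Delta_t(\pi)$. So theorem 5.1 and corollaries 5.2–5.4, including the necessity statements, hold for this supremum.*

*(ii) If $\sum w_k<\infty$, then $\|\hat\pi_{t,h_t}-\pi\|\to0$ almost surely.*

*(iii) If $\gamma<\infty$ and $\sum2^kw_k^2/\log(k+2)<\infty$, then almost surely*

$$\limsup_{t\to\infty}\sqrt{\frac t{2\log\log t}}\;\|\hat\pi_{t,h_t}-\pi^{(h_t)}\|=\gamma.$$

*Proof.* By the occupation formula,

$$\hat\pi_{t,h}(x)-\pi^{(h)}(x)=\int K(z)(\pi_t-\pi)(x+hz)\,dz.$$

This gives the inequality $\le$ in (i). Letting $h\to0$ gives the reverse inequality, since $\pi_t-\pi$ is bounded and continuous.

In (ii), $\pi$ vanishes at infinity and is therefore uniformly continuous. So $\|\pi^{(h_t)}-\pi\|\to0$, and (i) and corollary 5.2 apply.

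The upper bound in (iii) follows from (i) and corollary 5.4. For the lower bound, let $c(t)=\sqrt{2t\log\log t}$ and $e_t=t(\pi_t-\pi)/c(t)$. Then $\limsup\|e_t\|<\infty$ almost surely.

Fix $x$. Apply theorem 4.4 with $\nu$ the point mass at $S(x)$ and $v$ the indicator of $[S(x)-\delta,S(x)+\delta]$. For this choice $\gamma_n^2=4\delta$ for large $n$. Since $\ell_t(x)/t\to1$, we get

$$\limsup_{t\to\infty}\ \sup_{|S(y)-S(x)|\le\delta}\frac{|\ell_t(y)-\ell_t(x)|}{c(t)}=2\sqrt\delta\quad\text{almost surely.}$$

We also have the identity

$$e_t(y)-e_t(x)=\pi(y)\frac{\ell_t(y)-\ell_t(x)}{c(t)}+\Big(\frac{\pi(y)}{\pi(x)}-1\Big)e_t(x).$$

Letting $\delta\downarrow0$ along a sequence, we conclude that $\int K(z)e_t(x+h_tz)\,dz-e_t(x)\to0$ almost surely.

By corollary 5.4 with the weight $\pi1_{\{x\}}$, $\limsup|e_t(x)|=\gamma(x)$ almost surely, where

$$\gamma(x)^2=4\pi(x)^2\int(1_{\{z\ge x\}}-F(z))^2S'(z)\,dz.$$

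So the upper limit in (iii) is at least $\gamma(x)$. The function $\gamma(x)$ is continuous, so its supremum over rational $x$ is $\gamma$. □

### 6.2 Other density estimators

For known $\sigma$, Kutoyants (1997) considered the estimator

$$\tilde\pi_t(x)=\frac2{t\sigma^2(x)}\int_0^t1_{(-\infty,x]}(X_u)\,dX_u.$$

We take the version that is continuous in $x$.

**Theorem 6.2.** *If $\inf\sigma>0$, $\int|b|\,d\mu<\infty$ and $\int\sigma^2\,d\mu<\infty$, then $\|\tilde\pi_t-\pi\|\to0$ almost surely.*

*Proof.* The Tanaka–Meyer formula gives $\|\tilde\pi_t-\pi_t\|\le2|X_t-X_0|/(t\inf\sigma^2)$. By the ergodic theorem and the strong law for martingales, $X_t/t$ converges almost surely to $\int b\,d\mu$. This limit is zero, because $X$ is recurrent. Now apply corollary 5.5. □
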